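# How population size determines whether tasks with shared latent structure force a linearly decodable code

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Neural populations that support many tasks often represent the underlying latent variables linearly. It is unclear whether making correct decisions requires this format. Here we study the question for tasks defined by random hyperplanes in a $d$-dimensional latent space, as $d\to\infty$. The latents satisfy a Poincaré inequality, and the code is arbitrary. Suppose that linear readouts of $n$ neurons solve the tasks with vanishing error and non-negligible margins. If $n=o(d^3)$, we prove that a single linear map recovers the latent vector up to a positive, stimulus-dependent gain. If $n=o(d^4)$, a linear map recovers its direction to within $30^\circ$. Both thresholds and the angle are sharp for Gaussian latents. A code with about $d^3/6$ neurons solves every task and cannot be decoded to better than $30^\circ$. Once $n/d^4\to\infty$, the correlation of every linear decoding with the latents can be made arbitrarily small. The guarantees also hold for $N\gg\max(n,d)$ random tasks. For learning rules whose weights lie in the span of the training responses, they hold with the number of samples in place of $n$. When the error is below a fixed inverse power of $d$, the angle guarantees need no margin, at the cost of logarithmic factors in the thresholds.

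## 2 Introduction

A cook judges a piece of fruit by its size, color and firmness, and weighs these qualities differently for a salad, a tart or a jam. If she chooses well for every dish, we are inclined to conclude that she represents the qualities themselves. However, each choice reveals only the side of a boundary on which the fruit lies. A population of neurons might get all of these choices right while mixing the qualities with one another and with irrelevant variables.

In several brain areas, the variables that describe a stimulus or a task can be read out along linear axes of the population activity [1, 2]. Similar codes appear in artificial networks trained on many classifications of shared latents [3]. Wakhloo, Slatton and Chung [4] gave a normative account of this observation. For jointly Gaussian latents and responses, they expressed the error of a Hebbian readout through four geometric statistics, and argued that a disentangled code minimizes it. In a Gaussian model, however, the responses are a linear function of the latents plus independent noise from the outset. Their theory therefore leaves open whether the tasks force the linear format.

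Existing necessity results generally ask for more than correct decisions. Linear identifiability follows when a model matches conditional label probabilities [5–7]. The closest result is that of Vafidis, Bhargava and Rangel [6]. It recovers the latents from the posterior probabilities of an optimal multi-task classifier, and it needs observation noise so that these probabilities reveal the distance to each boundary. Other results add sparse readouts [8], winner-take-all bottlenecks [9], or requirements on compositional generalization [10].

In this work, we keep the tasks of [4] and allow any joint distribution of latents and responses. We assume only that the latents are high dimensional and concentrated, and that linear readouts get the signs right, with either a non-negligible margin or a very small error. We find that the size of the population determines what this implies. With far fewer than $d^3$ neurons, the latents must be linearly decodable up to gain. Between $d^3$ and $d^4$ neurons, the best decoder can be off by $30^\circ$ and no more. Far above $d^4$ neurons, codes with vanishing error and non-negligible margins can be almost uncorrelated with the latents.

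## 3 Results

### 3.1 Correct decisions force a linearly decodable code

Each stimulus has a latent vector $z\in\mathbb R^d$, with direction $\hat z=z/|z|$, and evokes a response $x\in\mathbb R^n$. The latents satisfy a Poincaré inequality (Methods). The response may be nonlinear, noisy and dependent on unmeasured variables. A standard Gaussian task vector $T$ assigns the label $y=\operatorname{sign}(T\cdot z)$, and a readout produces the output $h=w(T)\cdot x$. The weights may depend on the task in any measurable way.

For now we assume a *margin condition*: the error vanishes, and the outputs on typical trials are not negligible compared with their root mean square. We describe the code using two quantities:

- **Decoding angle.** The code is decodable to angle $\theta$ if, for some linear map $D$, the angle between $Dx$ and $z$ is at most $\theta+o(1)$ with probability tending to one.
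- **Alignment:** $\mathcal A$. This is the largest value of $\mathbb E[\hat z\cdot Dx]/\mathbb E|Dx|$ over linear maps. It bounds the correlation of any linear decoding with $\hat z$.

Decodability to angle zero means that one linear layer followed by divisive normalization recovers the latents. Neither operation can be omitted, because invertible linear maps and positive gains preserve linear separability.

Theorems 1 and 4 of the Supplemental Material (SM) give the worst case over codes that satisfy the margin condition. The guarantees hold for all of our latent distributions, and the matching examples use isotropic Gaussian latents.

| Number of neurons | Worst limiting alignment | Worst decoding angle |
|---|---|---|
| $d\le n=o(d^3)$ | $1$ | $0$ |
| $\binom{d+2}{3}\le n=o(d^4)$ | $\sqrt3/2$ | $30^\circ$ |
| $n/d^4\to\infty$ | $0$ (as an infimum) | not determined here |

The decoder is explicit:
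$$D=Q\,\mathbb E_T\big[T\,w(T)^\top\big],\tag{1}$$
where the projection $Q$ discards $o(d)$ directions with unusually large second moment. Given a new task, the weights $D^\top T$ solve it without further training. Their average error tends to zero in the first regime and is at most $1/6+o(1)$ in the second.

### 3.2 Origin of the thresholds

Suppose that the decoder errs in a direction $u\perp z$, which may depend on the stimulus. Consider the mean output as a function of the relevant coordinate $t=T\cdot\hat z$ and the irrelevant coordinate $r=T\cdot u$. We show that a term of degree $k$ in $t$ requires of order $d^k$ neurons, and of order $d^{k+1}$ if it also depends on $r$. This refines the polynomial barriers known for linear methods [11, 12].

Below $d^3$ neurons, the mean output thus has the form $B_0(r)+tB_1(r)+B_2t^2$. To have the sign of $t$, it must have $B_0=B_2=0$. It is then uncorrelated with $r$, so there was no decoding error.

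With of order $d^3$ neurons, a new solution appears. Let $\tilde z$ be a noisy copy of $z$, at an angle of about $60^\circ$ from it, and let the neurons carry the coefficients of the cubic form
$$T\mapsto (T\cdot z)(T\cdot\tilde z)^2.\tag{2}$$
This code solves every task, because the squared factor never changes the sign. Yet the best linear decoder returns the bisector of $z$ and $\tilde z$. The error formula of [4] is at least $1/6-o(1)$ on every linear transformation of this code (SM).

Below $d^4$ neurons, the coefficient of $t^3$ cannot depend on $r$, and this makes (2) the worst case. Above $d^4$ neurons that constraint disappears, and irrelevant variables can dominate every linear decoding.

### 3.3 Finitely many tasks and training samples

Networks are trained on finitely many tasks. Under the margin condition, both guarantees continue to hold for $N$ random tasks when $\max(n,d)=o(N)$, even if the code is designed after the tasks are drawn (Theorem 2). A layer with $n=o(\min(N,d^3))$ neurons and $n\ge d$ therefore transfers to typical unseen tasks, however complex the encoder that feeds it. The bottleneck is necessary. With $n=N$, any $N$ tasks can be solved without error by a code with arbitrarily small alignment (Theorem 4).

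Scarce data has the same effect as a small population. Consider a learning rule whose weights lie in the span of the $p$ training responses. Examples include the Hebb rule, the perceptron, the maximum margin readout and gradient descent started at zero. If the learned readouts satisfy the margin condition, both guarantees hold with $p$ in place of $n$, for any number of neurons (Theorem 2).

### 3.4 Accurate readouts need no margin

A code might try to evade these conclusions by using outputs of very different magnitudes. We show that this is impossible when the error is sufficiently small. There is an absolute constant $C_0$ such that an error of at most $d^{-C_0}$ implies:

- decodability to angle zero when $n\le d^3/(\log d)^{C_0}$;
- decodability to $30^\circ$ when $n\le d^4/(\log d)^{C_0}$.

No assumption on the responses is needed, not even finite moments. It also suffices that a fraction $1/d$ of the tasks be exactly linearly separable (Theorem 3). The proof combines Forster's rescaling [13] with Gaussian hypercontractivity [14].

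## 4 Discussion

We have proved a converse to the normative argument of [4]. In high dimensions, with few enough neurons or samples, linear decodability is necessary for solving the tasks with non-negligible margins. Our counterexamples also mark a limit on descriptions by second-order statistics. With about $d^3/6$ neurons, a population can solve every task while its covariances indicate an irreducible error.

The problem has a classical analogue. The fundamental theorem of projective geometry says that bijections of real projective space that preserve hyperplanes are projective linear. Nonlinear examples, including cubic ones, appear when the target has higher dimension [15]. Our results are approximate, high-dimensional statements of this kind, in which the side of each hyperplane is also preserved.

Several questions remain. All of our statements are asymptotic, and the constant $C_0$ in our proof is large. The error of our quartic construction vanishes slowly, so it does not show that the $d^4$ threshold is sharp for exactly separable codes. We also do not know whether the angle guarantees hold with neither a margin nor a polynomially small error. That question resembles difficult problems about approximate sign rank [16, 17]. Finally, we do not claim that training finds the codes that we construct.

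## 5 Methods

### 5.1 Model of multi-task coding

We consider a sequence of models indexed by $d\to\infty$. We assume that $z\neq0$ almost surely and that, for a constant $K$ and all locally Lipschitz $g$,
$$\mathbb Ez=0,\qquad \mathbb E|z|^2=1,\qquad \operatorname{Var}g(z)\le\frac Kd\,\mathbb E|\nabla g(z)|^2.\tag{3}$$
This includes Gaussian latents whose covariance has trace one and eigenvalues at most $K/d$, and hence those in the theorem of [4] after normalization. It also includes uniform latents on a centered cube or sphere.

Condition (3) gives $\mathbb Ezz^\top\preceq (K/d)I$ and $\mathbb P(|z|<1/2)\to0$. Since a Poincaré inequality implies exponential tails for Lipschitz functions [18], it also gives
$$\mathbb E|a\cdot z|^\ell\le C_\ell\, d^{-\ell/2}\qquad\text{for all unit vectors }a\text{ and all }\ell\ge1.\tag{4}$$

A *code* is any random vector $x\in\mathbb R^n$ defined jointly with $z$. We call $\sigma=(z,x)$ the stimulus. Tasks are independent of the stimulus and have law $\nu$, which is the standard Gaussian law $\gamma$ unless stated otherwise. The error of the readouts is $\mathbb P(yh\le0)$.

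### 5.2 Decoding angle and alignment

The codes are *decodable to angle* $\theta$ if there are linear maps $D=D_d$ with $\mathbb P(\angle(Dx,z)>\theta+\eta)\to0$ for every $\eta>0$. We set $\angle(0,z)=\pi$. The alignment is
$$\mathcal A=\sup_D\frac{\mathbb E[\hat z\cdot Dx]}{\mathbb E|Dx|},$$
where the supremum is over linear maps with $0<\mathbb E|Dx|<\infty$. For $\theta<\pi/2$, the Cauchy–Schwarz inequality relates the two notions:
$$\mathbb E[\hat z\cdot Dx]\ge\cos\theta\;\mathbb E|Dx|-2\sqrt{\mathbb E|Dx|^2\;\mathbb P(\angle(Dx,z)>\theta)}.\tag{5}$$
For Gaussian tasks, the error of the weights $D^\top T$ is $\mathbb E\angle(Dx,z)/\pi$.

### 5.3 Margin condition

The readouts satisfy the margin condition if
$$\sup_d\mathbb Eh^2<\infty,\qquad \lim_{\eta\downarrow0}\limsup_{d\to\infty}\mathbb P(yh\le\eta)=0.\tag{6}$$
Thus the error still vanishes if a vanishing amount of noise is added to the outputs. The norm of the weights is unrestricted. For Gaussian responses, (6) follows from vanishing error once each readout is scaled to unit mean square.

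# Supplemental Material

Throughout, $q\in\{3,4\}$, $\theta_3=0$ and $\theta_4=\pi/6$. The latents satisfy (3). We write $a_\pm=\max(\pm a,0)$ and let $H_k$ be the orthonormal Hermite polynomials. Norms and expectations of fixed functions on $\mathbb R$ or $\mathbb R^2$ refer to the standard Gaussian law. Constants $C$ may change from line to line but never depend on $d$.

## S1 Proof of decodability under the margin condition

**Theorem 1.** *Suppose that $n=o(d^q)$ and that the readouts satisfy (6) for Gaussian tasks. Then the codes are decodable to angle $\theta_q$, and $\liminf\mathcal A\ge\cos\theta_q$.*

**Proof.** For a square integrable kernel $g(T,\sigma)$, let $\|g\|_{(n)}^2$ be the sum of its $n$ largest squared singular values. Then $\|\cdot\|_{(n)}$ is a norm, and it is bounded by $\|\cdot\|_2$. The kernel $h$ has rank at most $n$. For any such kernel,
$$|\mathbb E[hg]|\le\|h\|_2\|g\|_{(n)},\qquad \|g\|_{(n)}^4\le n\,\mathbb E_{\sigma,\sigma'}\big(\mathbb E_T[g(T,\sigma)g(T,\sigma')]\big)^2,\tag{S1}$$
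where $\sigma'$ is an independent copy of $\sigma$. The second bound is Cauchy–Schwarz, since the last expectation is the sum of the fourth powers of the singular values.

Choose $\Lambda=\Lambda_d\to\infty$ with $\Lambda n=o(d^q)$. So that we can reuse the argument, we rely on only two properties of the task law $\nu$. Both are immediate for $\nu=\gamma$. They concern any fixed continuous, compactly supported function $\Gamma\in C_c(\mathbb R^2)$.

**(A)** We have $\|\mathbb E_\nu TT^\top-I\|_{\rm op}\to0$, and $\mathbb E_\nu\Gamma(T\cdot a,T\cdot u)\to\mathbb E\Gamma$ uniformly over orthonormal pairs $(a,u)$.

**(B)** The kernel $g=\Gamma(T\cdot a,T\cdot u)$ satisfies $\|g\|_{(n),\nu}\le\|g\|_{(n),\gamma}+o(1)$, uniformly over laws of orthonormal pairs with $\mathbb E[aa^\top+uu^\top]\preceq(\Lambda^2/d)I$.

Subtracting truncated second moments from full ones in (A) shows that $(T\cdot a)^2+(T\cdot u)^2$ is asymptotically uniformly integrable, uniformly over pairs.

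**The decoder.** Rescale so that $\mathbb Eh^2\le1$, and put
$$v=\mathbb E_\nu[T\,h(T,\sigma)],\qquad t=T\cdot\hat z.$$
The vectors $x$ for which $w\cdot x\in L^2(\nu)$ form a subspace that contains the response almost surely. Hence $v=D_0x$ for a linear map $D_0$. By (A), $\mathbb E|v|^2\le2$ for large $d$. Moreover,
$$\hat z\cdot v=\mathbb E_\nu[|t|(yh)_+]-\mathbb E_\nu[|t|(yh)_-].$$
The mean of the last term is at most $\mathbb E[t^2\mathbf 1_{yh<0}]^{1/2}=o(1)$. For large $d$ we have $\nu(|t|\ge1/2)\ge1/2$, so the first term is at least $\eta/8$ whenever $\nu(yh\le\eta)\le1/4$. Markov's inequality and (6) now give
$$\lim_{\eta\downarrow0}\limsup_{d\to\infty}\mathbb P(\hat z\cdot v\le\eta)=0.\tag{S2}$$

Call $(G,u)$ *admissible* if $G\subset\{|z|\ge1/2\}$ is an event of the stimulus and $u=u(\sigma)$ is a unit vector orthogonal to $z$. Call it *spread* if, in addition, $\mathbb E[\mathbf 1_Guu^\top]\preceq (C\Lambda/d)I$. The next lemma shows that a decoding failure produces a spread pair.

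**Lemma 1.** *Let $v=v(\sigma)$ satisfy (S2) and $\mathbb E|v|^2\le V^2$, where $V\ge1$ and $V^6=o(\Lambda)$. Let $Q$ project onto the eigenvectors of $\mathbb Evv^\top$ with eigenvalue at most $\Lambda/d$. Then $\hat z\cdot Qv-\hat z\cdot v\to0$ in probability. For $0\le\theta<\pi/2$, one of the following holds.*

1. *$\mathbb P(\angle(Qv,z)>\theta+\eta)\to0$ for every $\eta>0$.*
2. *For some $\eta>0$ and along a subsequence, there are spread pairs $(G,u)$ with $\mathbb P(G)\ge\eta$ and*
$$\hat z\cdot v\ge\eta,\qquad u\cdot v\ge(\tan\theta+\eta)\,\hat z\cdot v\qquad\text{on }G.\tag{S3}$$

*Proof.* The rank of $I-Q$ is at most $dV^2/\Lambda$. Therefore $\zeta=|(I-Q)\hat z|$ satisfies $\mathbb E[\zeta^2\mathbf 1_{|z|\ge1/2}]\le4KV^2/\Lambda$. As $V^6=o(\Lambda)$, there are $\varepsilon_d\to0$ such that, with probability tending to one,
$$|z|\ge1/2,\qquad |v|^2\le\Lambda,\qquad\zeta(1+|v|^2)\le\varepsilon_d.\tag{S4}$$
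The first claim follows from $|\hat z\cdot Qv-\hat z\cdot v|\le\zeta|v|$.

Put $e=Qv-(\hat z\cdot Qv)\hat z$. We have $e\cdot Qv=|e|^2$ and $|(I-Q)e|\le\zeta|v|$. Hence $|e\cdot v-|e|^2|\le\zeta|v|^2$.

Suppose that alternative 1 fails. By (S2), there are $\eta_1,\eta_2>0$, with $\theta+\eta_1<\pi/2$, such that the event
$$G=\{\angle(Qv,z)>\theta+\eta_1,\ \hat z\cdot v\ge\eta_2,\text{ and (S4) holds}\}$$
has probability bounded below along a subsequence. Uniformly on $G$,
$$|e|\ge\tan(\theta+\eta_1)\,(1-o(1))\,\hat z\cdot v,$$
so $|e|$ is bounded below. Taking $u=e/|e|$ on $G$ gives $u\cdot v=|e|-o(1)$, and hence (S3) for small $\eta$. Finally,
$$\mathbb E[\mathbf 1_Gee^\top]\preceq2Q\,\mathbb E[vv^\top]Q+2\Lambda\,\mathbb E[\mathbf 1_G\hat z\hat z^\top]\preceq (C\Lambda/d)I,$$
so the pair is spread. ∎

**Terms that a small population cannot produce.** For an admissible pair, put $r=T\cdot u$ and define
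$$e_{kj}(T,\sigma)=\mathbf 1_GH_k(t)H_j(r),\qquad \kappa(k,j)=k+\mathbf 1_{j\ge1}.$$

**Lemma 2.** *For spread pairs and fixed $k\ge1$, $j\ge0$, we have $\|e_{kj}\|^4_{(n),\gamma}\le C\Lambda n\,d^{-\kappa(k,j)}$.*

*Proof.* Let $\mu_\ell=|\mathbb Ez^{\otimes\ell}|^2$, and let $\tau_\ell$ be the largest variance of $\langle A,z^{\otimes\ell}\rangle$ over tensors of unit Frobenius norm. We may take $A$ symmetric. The $a$-th partial derivative of this polynomial is then $\ell\langle A_a,z^{\otimes(\ell-1)}\rangle$, where the slices satisfy $\sum_a|A_a|^2=1$. Thus (3) gives
$$\tau_\ell\le\frac{K\ell^2}{d}(\tau_{\ell-1}+\mu_{\ell-1}).$$
Since $z$ is centered, we also have
$$\mu_\ell=\sum_a\big|\mathbb E[z_a\,z^{\otimes(\ell-1)}]\big|^2\le\sum_a\mathbb Ez_a^2\;\tau_{\ell-1}=\tau_{\ell-1}.$$
Induction from $\tau_0=0$ and $\mu_0=1$ yields
$$\tau_\ell\le Cd^{-\lfloor\ell/2\rfloor-1},\qquad\mu_\ell\le Cd^{-\lceil\ell/2\rceil}.$$

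For two independent stimuli, set
$$\alpha=\hat z\cdot\hat z',\quad\beta=\hat z\cdot u',\quad\beta'=u\cdot\hat z',\quad\delta=u\cdot u'.\tag{S5}$$
When both lie in $G$, Wick's formula expresses $\mathbb E_\gamma[e_{kj}(T,\sigma)e_{kj}(T,\sigma')]$ as a fixed linear combination of the terms
$$\alpha^{k-l}(\beta\beta')^l\delta^{j-l},\qquad0\le l\le\min(k,j).$$
By (4) and independence, each of $\alpha,\beta,\beta'$, restricted to $G\times G$, has every $L^\ell$ norm of order at most $d^{-1/2}$. Hölder's inequality bounds the mean square of the $l$-th term by $Cd^{-k-l}$. This suffices unless $l=0$ and $j\ge1$.

For that case, put $g_{ab}=\mathbf 1_Gu_au_b$. The mean square is at most
$$16^k\sum_{a,b}\big|\mathbb E[g_{ab}z^{\otimes2k}]\big|^2\le C\mu_{2k}\sum_{a,b}(\mathbb Eg_{ab})^2+C\tau_{2k}\sum_{a,b}\mathbb Eg_{ab}^2.$$
The first sum on the right is at most $C\Lambda/d$, because the pair is spread and $\mathbb E[\mathbf 1_Guu^\top]$ has trace at most one. The second is at most one. The total is at most $C\Lambda d^{-k-1}$, and (S1) completes the proof. ∎

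**The constraint imposed by the sign.** Let $m\ge3$ and let $P(t,r)=\sum_{k\le m}t^kB_k(r)$ with $B_k\in L^2$. Write $c_{kj}=\mathbb E[PH_k(t)H_j(r)]$, and define
$$\tilde P(t,r)=\frac{P(t,r)-P(0,r)}t,\qquad L_0=\mathbb E[rP(0,r)],\qquad L_1=\mathbb E\,\tilde P(-\sqrt3\,r,r).$$

**Lemma 3.** *There is a constant $C_m$ such that*
$$c_{01}-c_{10}\tan\theta_q\le|L_0|+(L_1)_-+C_m\sum_{k,j\le m,\ \kappa(k,j)\ge q}|c_{kj}|.$$

*Proof.* Both $L_0$ and $L_1$ are fixed linear combinations of the $c_{kj}$ with $k,j\le m$. Suppose that a linear identity among $L_0,L_1,c_{01},c_{10}$ holds on the span of the Hermite products with $\kappa<q$. It then holds in general, up to a fixed linear combination of the coefficients in the displayed sum. It is enough to find such an identity.

For $q=3$, that span consists of functions $B_0(r)+tB_1(r)+B_2t^2$ with $B_2$ constant. On it, $c_{01}=L_0$.

For $q=4$, it consists of functions $B_0(r)+tB_1(r)+t^2B_2(r)+B_3t^3$ with $B_3$ constant. Here
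$$c_{10}=\mathbb EB_1+3B_3,\qquad c_{01}=L_0+\mathbb E[rB_2],\qquad L_1=\mathbb EB_1-\sqrt3\,\mathbb E[rB_2]+3B_3.$$
Therefore $c_{01}-c_{10}/\sqrt3=L_0-L_1/\sqrt3$. ∎

**Conclusion.** Apply Lemma 1 with $\theta=\theta_q$, and suppose that alternative 2 holds. By (A), every $\Gamma\in C_c(\mathbb R^2)$ satisfies
$$|\mathbb E[\mathbf 1_Gh\,\Gamma(t,r)]|\le\|\Gamma\|_2+o(1).$$
By a diagonal argument and the Riesz theorem, there is an $F\in L^2$ such that, along a further subsequence,
$$\mathbb E[\mathbf 1_Gh\,\Gamma(t,r)]\to\mathbb E[F\Gamma]\qquad\text{for all }\Gamma\in C_c(\mathbb R^2).$$

If $t\Gamma\ge0$, then $h\Gamma\ge-\|\Gamma\|_\infty(yh)_-$. The mean of $(yh)_-$ is at most $\mathbb P(yh<0)^{1/2}\to0$. It follows that $tF\ge0$ almost everywhere.

Next, apply (B) to the law of $(\hat z,u)$ conditional on $G$. Together with (S1), this gives
$$|\mathbb E[F\Gamma]|\le\limsup\|e_{kj}\|_{(n),\gamma}+\|\Gamma-H_k(t)H_j(r)\|_2.$$
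Let $\Gamma$ approach $H_k(t)H_j(r)$. By Lemma 2, the Hermite coefficients $c_{kj}$ of $F$ vanish whenever $\kappa(k,j)\ge q$. In particular, $F$ is a polynomial of degree at most three in $t$.

For almost every $r$, the sign constraint now forces $F(0,r)=0$ and $\tilde F(\cdot,r)\ge0$. Lemma 3 gives $c_{01}\le c_{10}\tan\theta_q$. On the other hand, uniform integrability and (S3) give
$$c_{10}=\lim\mathbb E[\mathbf 1_G\,\hat z\cdot v]\ge\eta^2,\qquad c_{01}=\lim\mathbb E[\mathbf 1_G\,u\cdot v]\ge(\tan\theta_q+\eta)c_{10}.$$
This is a contradiction, so $D=QD_0$ decodes to angle $\theta_q$.

Finally, $\mathbb E|Dx|^2\le2$, and $\mathbb E|Dx|$ is bounded below by (S2) and the first claim of Lemma 1. The bound on $\mathcal A$ follows from (5). ∎

## S2 Finitely many tasks and samples

**Theorem 2.** *The conclusions of Theorem 1 also hold in the following two settings.*

*(a) Fix sequences $n=o(d^q)$ and $N$ with $\max(n,d)=o(N)$. For each $d$, let $\nu$ be uniform on $N$ independent Gaussian tasks. With probability one, the conclusions hold simultaneously for all sequences of codes with $n$ neurons whose readouts satisfy (6) under $\nu$.*

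*(b) Let $n$ be arbitrary. A possibly randomized rule receives $p=o(d^q)$ independent labeled responses for a Gaussian task and returns weights in their span. Its outputs satisfy (6), with probabilities and expectations also taken over training.*

**Proof of (a).** By adding silent neurons, we may assume $n\ge d$. Choose $\Lambda\to\infty$ with $\Lambda^2n=o(\min(N,d^q))$. It suffices to show that (A) and (B) hold almost surely. Both are stable under uniform approximation of $\Gamma$. By separability and scaling, we may therefore fix one 1-Lipschitz function with $|\Gamma|\le1$.

The standard bound for Gaussian matrices [19] gives $\|\mathbb E_\nu TT^\top-I\|_{\rm op}\le C\sqrt{d/N}$ except with probability $2e^{-d}$. On this event, $\mathbb E_\nu\Gamma(T\cdot a,T\cdot u)$ is $\sqrt2$-Lipschitz in $(a,u)$ for large $d$. Hoeffding's inequality on an $\varepsilon$-net of at most $(C/\varepsilon)^{2d}$ pairs, followed by Borel–Cantelli, proves (A).

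For (B), we first record a sampling estimate. If $|g|\le1$, then $\|g\|_{(n)}^2$ is the sum of the top $n$ eigenvalues of an average of rank-one operators, each of Hilbert–Schmidt norm at most one. The average may be taken over either argument of $g$. Replacing it by an average over $m$ independent samples changes the operator by at most $m^{-1/2}$ in mean Hilbert–Schmidt norm. Hence
$$\mathbb E\,\big|\text{change in }\|g\|_{(n)}^2\big|\le\sqrt{n/m}.\tag{S6}$$

Choose $m$ with $n=o(m)$ and $\Lambda^2m=o(N)$. For a list $U=(a_i,u_i)_{i\le m}$ of vectors in the unit ball, let $S_\nu(U)$ be the $(n)$-norm of $\Gamma(T\cdot a_i,T\cdot u_i)$, with $T\sim\nu$ and $i$ uniform. Define $S_\gamma(U)$ in the same way. Both are eventually $\sqrt2$-Lipschitz for the root mean square distance between lists. Let $\mathcal U$ be the set of lists for which
$$\Sigma_U:=\frac1m\sum_i(a_ia_i^\top+u_iu_i^\top)\preceq\frac{2\Lambda^2}dI.$$

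For fixed $U\in\mathcal U$, the quantity $S_\nu(U)$ is a Lipschitz function of $(T_1,\dots,T_N)$, with squared constant at most $2\Lambda^2/(Nd)$. By (S6) applied to the tasks, its mean is at most $S_\gamma(U)+(n/N)^{1/4}$. Gaussian concentration [18] bounds the probability that it exceeds its mean by $\varepsilon$ by $\exp(-\varepsilon^2Nd/(4\Lambda^2))$. The set $\mathcal U$ contains an $\varepsilon$-net of size at most $(C/\varepsilon)^{2md}$. Since $\Lambda^2m=o(N)$, a union bound and Borel–Cantelli give
$$\sup_{U\in\mathcal U}\big(S_\nu(U)-S_\gamma(U)\big)\le o(1)\qquad\text{almost surely}.\tag{S7}$$

Now fix the tasks, and take any law of pairs as in (B), with second moment $\Sigma\preceq(\Lambda^2/d)I$. Draw $m$ pairs from it to form $U$. Then $\mathbb E\|\Sigma_U-\Sigma\|_F^2\le2/m$. By (S6) and Markov's inequality, some draw satisfies $\|\Sigma_U-\Sigma\|_F^2\le8/m$ and has $S_\nu(U)^2$ and $S_\gamma(U)^2$ within $4\sqrt{n/m}$ of their population values.

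A unit eigenvector $\phi$ of $\Sigma_U$ with eigenvalue $\lambda>2\Lambda^2/d$ satisfies $\phi^\top(\Sigma_U-\Sigma)\phi\ge\lambda/2$. These eigenvalues therefore have $\sum\lambda^2\le32/m$, and so $\sum\lambda\le16d/(\Lambda^2m)=o(1)$. Projecting the list off their eigenvectors moves it by $o(1)$ and places it in $\mathcal U$. Equation (S7) now gives (B), with an error that does not depend on the law. ∎

**Proof of (b).** Rescale so that $\mathbb Eh^2\le1$. By (6), there are positive numbers $\eta_i$ and integers $I_d\to\infty$ such that $\mathbb P(yh\le\eta_i)\le4^{-i}$ for $1\le i\le I_d$. Hence
$$\mathbb E\Big[h^2+\sum_{i\le I_d}2^i\,\mathbf 1_{yh\le\eta_i}\Big]\le2.$$
The training stimuli and the rule's internal randomness are independent of the task and the test stimulus. Fix values of them for which the conditional expectation is at most two. The resulting readouts depend only on $T$, satisfy (6), and lie in a fixed subspace of dimension at most $p$. Apply Theorem 1 to the projection of $x$ onto that subspace. ∎

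## S3 Proof of decodability without a margin

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that $n\le d^q/(\log d)^{C_0}$. Suppose also that there are a set of tasks $\mathcal T$ with $\gamma(\mathcal T)\ge1/d$ and readouts with*
$$\mathbb P(T\in\mathcal T,\ yh\le0)\le d^{-C_0}.$$
*Then the codes are decodable to angle $\theta_q$.*

**Proof.** We take $C_0=6000$ and $m=1300$, without attempting to optimize them, and assume that $d$ is large.

**Rescaling the readouts.** We use the following version of Forster's theorem [13] for general measures [20]. Suppose that a random nonzero vector $w$ in a $k$-dimensional Euclidean space lies in each subspace of dimension $j$, for $0<j<k$, with probability less than $j/k$. Then there is an invertible $A$ such that $Aw/|Aw|$ has second moment $I/k$.

Remove from $\mathcal T$ the tasks with $w(T)=0$, which leaves $\gamma(\mathcal T)\ge1/(2d)$. Choose a subspace $E\subset\mathbb R^n$ of least dimension $k\ge1$ such that $\mathcal T'=\{T\in\mathcal T:w(T)\in E\}$ has measure at least $(k/n)\gamma(\mathcal T)$. The whole space qualifies, so such a subspace exists. By minimality, the cited theorem applies to $w(T)$ conditional on $\mathcal T'$.

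Replace $w$ by the bounded function $\mathbf 1_{\mathcal T'}w/|Aw|$. This preserves the signs on $\mathcal T'$. Write $h_\sigma=h(\cdot,\sigma)$ and $x'=A^{-\top}\mathrm{proj}_Ex$. Then
$$\|h_\sigma\|_\infty\le|x'|,\qquad\|h_\sigma\|_2^2=\frac{\gamma(\mathcal T')}k|x'|^2\ge\frac{|x'|^2}{2nd}\ge d^{-6}|x'|^2.$$
Using $\|h_\sigma\|_2^2\le\|h_\sigma\|_1\|h_\sigma\|_\infty$, we obtain $\|h_\sigma\|_2\le d^3\|h_\sigma\|_1$ and $\|h_\sigma\|_\infty\le d^6\|h_\sigma\|_1$.

Let $G_0$ be the set of stimuli for which $\gamma(T\in\mathcal T',\,yh\le0)\le d^{1-C_0}$. By Markov's inequality, $\mathbb P(G_0)\ge1-1/d$. Since $\gamma(\mathcal T')\ge d^{-6}$, the function $h_\sigma$ is nonzero on $G_0$. Replace $h$ by $\mathbf 1_{G_0}h/\|h_\sigma\|_1$, which still has rank at most $n$. On $G_0$ we now have
$$\|h_\sigma\|_1=1,\qquad\|h_\sigma\|_2\le d^3,\qquad\|(yh_\sigma)_-\|_2\le d^{-300}.\tag{S8}$$

Next we use the standard argument for level inequalities [14]. Hypercontractivity states that a Gaussian polynomial $\varphi$ of degree at most $\ell$ satisfies $\|\varphi\|_a\le(a-1)^{\ell/2}\|\varphi\|_2$ for $a\ge2$. Interpolation in (S8) gives $\|h_\sigma\|_{a/(a-1)}\le d^{6/a}$. Let $\Pi_\ell$ project onto polynomials in $T$ of degree at most $\ell$. Hölder's inequality with $a=\log d$ yields
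$$\|\Pi_\ell h_\sigma\|_2\le e^6(\log d)^{\ell/2}.\tag{S9}$$
In particular, $v=\mathbb E_T[Th]$ satisfies $|v|\le V:=e^6\sqrt{\log d}$. On $G_0$, it is a positive multiple of $D_0x$, where $D_0=\mathbb E[Tw(T)^\top]$. We set $\Lambda=(\log d)^4$.

**The mean output is almost a polynomial.** Fix $0<\rho<1$ and an admissible pair with $G\subset G_0$. Let $\tilde r=\rho r+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is an independent standard Gaussian. The pair $(t,\tilde r)$ is standard Gaussian. Define
$$F(t,\tilde r)=\mathbb E[\mathbf 1_Gh\mid t,\tilde r].$$
Its Hermite coefficients are $c_{kj}=\rho^j\,\mathbb E[he_{kj}]$. Since $y=\operatorname{sign}t$, Jensen's inequality gives $\|F\|_2\le d^3$ and $\|(yF)_-\|_2\le d^{-300}$.

Let $P$ be the part of $F$ with $k\le m$. We claim that
$$\|F-P\|_2\le d^{-300},\qquad\text{and hence}\qquad\|(yP)_-\|_2\le2d^{-300}.\tag{S10}$$

To see this, take $\Gamma$ of unit norm whose Hermite expansion contains only terms with $k>m$. Put $g=\mathbf 1_G\mathbb E_\xi\Gamma(t,\tilde r)$. For two stimuli in $G$, we have $\mathbb E_T[g(T,\sigma)g(T,\sigma')]=\mathbb E[\Gamma(X)\Gamma(X')]$. Here $X$ and $X'$ are jointly Gaussian, each is standard in $\mathbb R^2$, and in the notation of (S5) their cross-covariance is
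$$\begin{pmatrix}\alpha&\rho\beta\\ \rho\beta'&\rho^2\delta\end{pmatrix}.$$

Let $\lambda=\sqrt{(\alpha^2+\beta^2)/(1-\rho^2)}$, and suppose first that $0<\lambda<1$. Since $\beta'^2+\delta^2\le1$, dividing the first row by $\lambda$ gives a matrix of Frobenius norm at most one. This matrix is therefore the cross-covariance of some standard Gaussian vector $Y$ with $X'$. We may realize $X$ as $(\lambda Y_1+\sqrt{1-\lambda^2}\,\xi'',Y_2)$, with $\xi''$ a further independent Gaussian. Averaging over $\xi''$ multiplies terms of degree $k$ in the first variable by $\lambda^k$, so
$$|\mathbb E[\Gamma(X)\Gamma(X')]|\le\lambda^{m+1}.$$
This bound is trivial when $\lambda\ge1$. It also holds when $\lambda=0$, because $X_1$ is then independent of the other three coordinates.

By (4), the mean of $\lambda^{2(m+1)}$ over $G\times G$ is at most $Cd^{-m-1}$. Thus (S1) gives
$$|\mathbb E[F\Gamma]|=|\mathbb E[hg]|\le Cd^3(nd^{-m-1})^{1/4}\le d^{-300},$$
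uniformly in $\Gamma$. This proves (S10).

**The gain is bounded below.** By equivalence of norms in finite dimensions, there is a $c>0$ such that $\mathbb E|t\varphi(t)|\ge2c\,\mathbb E|\varphi(t)|$ for all polynomials of degree at most $m$. Apply the preceding construction with $\rho=1/2$, any admissible $u$, and
$$G=G_0\cap\{|z|\ge1/2,\ \hat z\cdot v\le c\}.$$
Put $\varphi(t)=\mathbb E_rP(t,r)$. Equations (S8) and (S10) give
$$\mathbb E|\varphi|\ge\mathbb E[yP]=\mathbb P(G)-o(1),\qquad\mathbb E|t\varphi|=\mathbb E[t\varphi]+o(1)\le c\,\mathbb P(G)+o(1).$$
Hence $\mathbb P(G)\to0$, and (S2) holds.

**Excluding a decoding failure.** We can now apply Lemma 1 with $\theta=\theta_q$. Suppose that alternative 2 holds. Its event $G$ lies in $G_0$, since $v=0$ elsewhere. Choose $\rho<1$ with $\rho(\tan\theta_q+\eta)\ge\tan\theta_q+\eta/2$, and form $P$ for this pair. By (S3),
$$c_{01}-c_{10}\tan\theta_q\ge\eta^3/2.\tag{S11}$$
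We show that all three terms on the right of Lemma 3 tend to zero.

For $k,j\le m$, the kernel $e_{kj}$ has degree at most $2m$ in $T$. In $\mathbb E[he_{kj}]$, we may therefore replace $h$ by $\Pi_{2m}h$, which also has rank at most $n$. When $\kappa(k,j)\ge q$, equations (S1) and (S9) and Lemma 2 give
$$|c_{kj}|\le C(\log d)^m(\Lambda n/d^q)^{1/4}\le C(\log d)^{m+1-C_0/4}\to0.$$

For the other two terms, put
$$M(r)=\|P(\cdot,r)\|_2,\qquad\Delta(r)=\|(yP(\cdot,r))_-\|_2,\qquad\varepsilon=d^{-100}.$$
Then $\|M\|_2\le d^3$ and $\|\Delta\|_2\le2d^{-300}$. For fixed $r$, two bounds hold within distance two of any point $t_0$:

- The $t$-derivatives of $P$ and $\tilde P$ are at most $Ce^{t_0^2}M$ in absolute value, because their degrees are bounded.
- Every interval of length $\ell$ contains a point where $yP\ge-Ce^{t_0^2}\Delta/\sqrt\ell$, by a lower bound on the Gaussian density.

Using the intervals $(0,\varepsilon^2)$ and $(-\varepsilon^2,0)$, we obtain
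$$|P(0,r)|\le C(\varepsilon^2M+\Delta/\varepsilon).\tag{S12}$$
It follows that $L_0\to0$.

For $t_0\ne0$, use the interval of points that have the sign of $t_0$ and satisfy $|t_0|+\varepsilon\le|t|\le|t_0|+2\varepsilon$. On it, $\tilde P=(yP(t,r)-yP(0,r))/|t|$ and $|t|\ge\varepsilon$. The two bounds and (S12) give
$$\tilde P(t_0,r)\ge-Ce^{t_0^2}(\varepsilon M+\Delta/\varepsilon^2).$$
Set $t_0=-\sqrt3\,r$. Where $r^2\le32\log d$, we have $e^{t_0^2}\le d^{96}$, so this region contributes at least $-C/d$ to $L_1$. Elsewhere we use $|\tilde P(-\sqrt3\,r,r)|\le C(1+|r|)^mM(r)$. By Hölder's inequality, that region contributes at most $Cd^3\,\mathbb P(r^2>32\log d)^{1/4}\le C/d$ in absolute value. Hence $(L_1)_-\to0$.

Lemma 3 now contradicts (S11). Since $Qv$ is a positive multiple of $QD_0x$ on $G_0$, the map $QD_0$ decodes to angle $\theta_q$. ∎

## S4 Codes that attain the bounds

**Theorem 4.** *Let $z\sim\mathcal N(0,I/d)$ and fix $\varepsilon>0$.*

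*(a) There are codes with $n=\binom{d+2}3$ that solve every task without error and satisfy (6), for which $\mathcal A\to\sqrt3/2$. They are not decodable to any angle below $\pi/6$.*

*(b) If $n/d^4\to\infty$, there are codes with $n$ neurons that satisfy (6) and have $\limsup\mathcal A\le\varepsilon$.*

*(c) For any $N$ nonzero task vectors in each dimension, there are codes with $N$ neurons that solve them without error, satisfy (6) on them, and have $\limsup\mathcal A\le\varepsilon$.*

**Proof.** We identify each response with a function $x(\cdot)$ in a finite-dimensional space $W$. The neurons are its coordinates in a basis, so evaluation at a point is a linear readout. The following lemma identifies the best decoder by the usual argument of averaging over a symmetry group.

**Lemma 4.** *Let $X\subset\mathbb R^d$ be an orbit of a compact group $\mathcal H\subset O(d)$, with invariant probability measure $dT$. Suppose that the stabilizer of each $T\in X$ fixes only multiples of $T$. Let $W$ be a finite-dimensional invariant space of continuous functions on $X$. Suppose that $x\in W$ is integrable and that $(Oz,x\circ O^{-1})$ has the law of $(z,x)$ for every $O\in\mathcal H$. If $v=\int_XT\,x(T)\,dT$ is not almost surely zero, then*
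$$\mathcal A=|\mathbb E[\hat z\cdot v]|\,/\,\mathbb E|v|.$$

*Proof.* Given $D$, put $\bar Dx=\int_{\mathcal H}O^{-1}D(x\circ O^{-1})\,dO$. Invariance gives $\mathbb E[\hat z\cdot\bar Dx]=\mathbb E[\hat z\cdot Dx]$, and convexity gives $\mathbb E|\bar Dx|\le\mathbb E|Dx|$.

There is a unique $k\in W^d$ with $\bar Dx=\int k(T)x(T)\,dT$. Since $\bar D$ is equivariant, $k(OT)=Ok(T)$. The stabilizer assumption and transitivity imply that $k(T)=cT$ for a constant $c$. Thus $\bar Dx=cv$, which proves the upper bound. One of the decoders $\pm v$ attains it. ∎

**Part (a).** Let $\xi$ be an independent copy of $z$, and put $\tilde z=(z+\sqrt3\,\xi)/2$. Take $X$ to be the sphere of radius $\sqrt d$ and $W$ to be the space of cubic forms. Set
$$x(T)=(T\cdot z)(T\cdot\tilde z)^2.$$
To solve task $T$, evaluate $x$ at $\sqrt d\,T/|T|$. For every task, $yh$ has the law of $|t|(t+\sqrt3\,r)^2/4$, where $t,r$ are independent standard Gaussians. The error is zero and (6) holds.

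By Wick's formula, $v$ is a deterministic positive multiple of $|\tilde z|^2z+2(z\cdot\tilde z)\tilde z$. This vector differs from $z+\tilde z$ by $o(1)$ in $L^2$. Its inner product with $\hat z$ tends to $3/2$, and its norm tends to $\sqrt3$. Lemma 4 gives $\mathcal A\to\sqrt3/2$.

For any $D$, the coordinates of $Dx$ are cubic Gaussian polynomials. Hypercontractivity gives $\mathbb E|Dx|^4\le3^6(\mathbb E|Dx|^2)^2$, and Hölder's inequality then gives $\mathbb E|Dx|^2\le3^6(\mathbb E|Dx|)^2$. By (5), decodability to an angle $\theta<\pi/6$ would imply $\liminf\mathcal A\ge\cos\theta>\sqrt3/2$, which is impossible.

**Part (b).** Put $\varphi(t)=t(1+t)^2$ and $\psi(r)=(1+\lambda r/J)^J$, with $J$ even. For Gaussian arguments, $\mathbb E\varphi=2$ and $\mathbb E[t\varphi]=4$. By dominated convergence, $\mathbb E[r\psi]/\mathbb E\psi\to\lambda$ as $J\to\infty$. Fix $\lambda$ and $J$ so that $0<2\,\mathbb E\psi/\mathbb E[r\psi]\le\varepsilon$.

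Choose $m\to\infty$ slowly enough that $m\le\sqrt d$ and $d(d+1)^3(m+1)^J\le n$. Divide the coordinates into $L=\lfloor d/m\rfloor$ blocks of size $m$ and a remainder. Let $X$ consist of the vectors that have norm $\sqrt m$ in each block and vanish on the remainder. Let $\mathcal H$ be generated by permutations of the blocks and by orthogonal maps within each block and within the remainder. Then $X$ is an orbit. A vector fixed by the stabilizer of $T$ is parallel to $T$ in each block, has the same coefficient in all blocks, and vanishes on the remainder. So the stabilizer condition holds.

Independently of $z$, choose a uniform block and a uniform unit vector $u$ in it. Set
$$x(T)=\varphi(T\cdot\hat z)\,\psi(T\cdot u),\qquad T\in X.\tag{S13}$$
Let $W$ be spanned by products of a polynomial of degree at most three in $T$ and a polynomial of degree at most $J$ in one block. This space is invariant, contains $x$, and has dimension at most $n$.

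For $T$ uniform on $X$, the variables $T\cdot\hat z$ and $T\cdot u$ are independent. They converge to standard Gaussians together with all their moments. Hence
$$\mathbb E[\hat z\cdot v]\to4\,\mathbb E\psi,\qquad\mathbb E|v|\ge\mathbb E[u\cdot v]\to2\,\mathbb E[r\psi].$$
Lemma 4 gives $\limsup\mathcal A\le\varepsilon$.

To solve a Gaussian task $T$, evaluate $x$ at the point $T^*\in X$ obtained by rescaling each block and deleting the remainder. This point is uniform on $X$, and $\mathbb E|T-T^*|^2\le2L+m=o(d)$. Therefore $(T-T^*)\cdot\hat z\to0$ in probability. It follows that $yh$ converges in law to $|t|(1+t)^2\psi(r)$, which is almost surely positive. The second moments are bounded, so (6) holds.

**Part (c).** Use (S13) with a single block of size $d$. The same calculation gives $\limsup\mathcal A\le\varepsilon$. Keep only the $N$ neurons $x(\sqrt d\,T_j/|T_j|)$. They form a linear image of $x$, so the alignment cannot increase. Neuron $j$ solves task $j$ without error. The law of $yh$ is the same for every $j$ and has the same limit as in part (b), so (6) holds. ∎

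**Relation to the geometric terms.** Let $x'$ be a linear transformation of the code in part (a), with $\Phi=\mathbb E[x'z^\top]\neq0$. The signal-signal and signal-noise factorizations $f,s$ of [4] satisfy
$$\frac1f+\frac1s=\frac{\mathbb E|\Phi^\top x'|^2}{(\mathbb E[z\cdot\Phi^\top x'])^2}\ge\big(\mathcal A+\|z-\hat z\|_2\big)^{-2}=\frac43-o(1).$$
For every sample size, the error formula of [4] is at least $\pi^{-1}\tan^{-1}\sqrt{1/f+1/s-1}$. It is therefore at least $1/6-o(1)$ on $x'$, as stated in the main text.
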